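\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Distributed Predictive Control of Time-Varying Linear
Networks with Smooth Strongly Convex Costs: Stability and Tight
Worst-Case Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online control of a linear network over $T$ steps, by agents
that have $k$-step forecasts and reach $\kappa$ hops per step. For
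controllable time-invariant plants on graphs of subexponential growth, Xu,
Kar and Qu proved regret $O((\delta^k+\delta^\kappa)T)$, with constants
that grow with the network. We treat uniformly stabilizable time-varying
plants on arbitrary graphs, with smooth strongly convex node costs,
bounded disturbances, and $k,\kappa$ above thresholds that do not depend
on the graph. With exact forecasts, our controller has regret
$O((\rho^{2k}+\rho^{\kappa})T)$ if agents only observe their
neighborhoods, and $O(\rho^{2k\kappa/(\kappa+1)}T+\rho^\kappa)$ if they
exchange $\kappa$ rounds of messages per step. Here $\rho\le\delta^2$ is
an explicit function of a condition number, and both bounds are optimal up
to constants in the worst case for that condition number. For
time-invariant plants with bounded controllability index and exact
observations, the spatial term can be made independent of $T$ without any
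messages. With inexact forecasts, our controller is input-to-state stable
without a smallness condition, and its additional regret is quadratic in
the errors.
\end{abstract}

\section{INTRODUCTION}

An agent in a large controlled network is limited in two ways: its
forecasts cover a short window, and in one time step it can learn only
about nearby nodes. Longer forecasts and longer reach are both expensive,
so a designer needs to know how much performance each one buys.

The effect of reach has been studied through spatial decay. On graphs of
subexponential growth, one can truncate the optimal linear quadratic gain
\cite{Shin2023}, or the optimal closed-loop response \cite{Zhou2026}, at a
loss that is exponentially small in the radius. The effect of the window
has been studied through temporal decay, which gives centralized
predictive control (PC) a regret that is exponentially small in the
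horizon \cite{Yu2020,Lin2021,Lin2022}.

Xu, Kar and Qu \cite{Xu2023} joined these two lines of work. Their
distributed truncated predictive control (DTPC) algorithm, with horizon
$k$ and radius $\kappa$, is input-to-state stable (ISS) and has regret
$O((\delta^k+\delta^\kappa)T)$ for some $\delta<1$. Their theorem needs
$\kappa$ of order $\log N$ for stability on $N$ nodes, and of order
$\log T$ for bounded regret. It also restricts the graph and the plant,
and it comes without a lower bound. We therefore ask: \textit{what is the
smallest regret attainable with given $k$ and $\kappa$? Must a fixed
$\kappa$ cause regret linear in $T$?}

\textbf{Contribution}: We answer these questions for uniformly
stabilizable linear time-varying plants on arbitrary graphs, with smooth
strongly convex costs and with $k,\kappa$ above explicit thresholds. No
constant in our regret bounds depends on $N$ or on the graph. The rate is
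$\rho=(\sqrt Q-1)/(\sqrt Q+1)$ for a condition number $Q$, and
$\rho\le\delta^2$ in the setting of \cite{Xu2023}. For exact forecasts and
bounded disturbances we prove the following.

First, with the observations allowed in \cite{Xu2023}, a new algorithm is
ISS and has regret $O((\rho^{2k}+\rho^\kappa)T)$. If the agents instead
have $\kappa$ rounds of messages per step, its regret is
$O(\rho^{2k\kappa/(\kappa+1)}T+\rho^\kappa)$ (Theorem~\ref{thm:main}).
Apart from a start-up cost, limited communication then only shortens the
horizon by the factor $\kappa/(\kappa+1)$. For every $Q>1$, both bounds
are matched up to constants by worst-case lower bounds for all controllers
(Theorem~\ref{thm:lower}).

Second, for the controllable time-invariant plants of \cite{Xu2023}, the
spatial term can be made independent of $T$ with no messages at all, once
$\kappa$ exceeds twice the controllability index plus a constant
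(Theorem~\ref{thm:silent}). This result signals through the plant and
relies on exact state observations.

For inexact forecasts of costs and disturbances, we remove the smallness
conditions of \cite{Xu2023} and the square-root term in its regret bound
(Theorem~\ref{thm:uncertain}).

These guarantees concern new controllers which, unlike DTPC, use memory.
We do not reanalyze DTPC itself.

\textbf{Notation}: Norms are Euclidean or induced, and the norm of a
trajectory is that of the stacked vector. Subscripts index time and square
brackets index nodes. We put $\norm{x}_P^2=x^\top Px$. The letter $C$
denotes a constant that depends only on the numbers $\sigma,\Lambda,\mu,L$
in Assumptions~\ref{as:sys} and~\ref{as:cost}, and may change from line to
line.

\section{Problem Setup and Preliminaries}
\subsection{Problem Setting}
Let $\mathcal G$ be a finite undirected graph with $N$ nodes, and let
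$\mathcal N^\kappa[i]$ be the set of nodes within distance $\kappa$ of
$i$. Node $i$ has a state $x_t[i]$ and an input $u_t[i]$, each of positive
dimension. The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad 0\le t<T,
\end{equation}
where $A_t[i,i']$ and $B_t[i,i']$ vanish unless $i'\in\mathcal N^1[i]$.
Write $z_t=(x_t,u_t)$ and $z_T=x_T$. A trajectory costs
$h(z)=\sum_{t=0}^Th_t(z_t)$, where
\[
h_t(z_t)=\sum_i\big(f_t[i](x_t[i])+c_{t+1}[i](u_t[i])\big)
\]
and $h_T$ has no input term. We write \eqref{eq:plant} as $Jz=b$, where
$b_0$ is the given initial state, $b_s=w_{s-1}$ for $s\ge1$, and
\[
(Jz)_0=x_0,\quad (Jz)_s=x_s-A_{s-1}x_{s-1}-B_{s-1}u_{s-1}.
\]
Let $J_t$ be the same matrix for the problem that starts at time $t$, so
that $J_0=J$ and $J_T=I$. The offline optimum $z^*$ minimizes $h$ subject
to $Jz=b$, and $\cost(OPT)=h(z^*)$. A controller that produces $z$ has
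dynamic regret $\Reg=h(z)-h(z^*)$.

The data of node $i$ at time $t$ form the tuple
\[
I_t[i]=(A_t[i,\cdot],B_t[i,\cdot],w_t[i],f_t[i],c_{t+1}[i]),
\]
with $I_T[i]=f_T[i]$ and with later tuples empty. Agents know
$\mathcal G$, $T$, the dimensions and $\sigma,\Lambda,\mu,L$, and they may
remember what they have seen. We compare two information models.

\begin{definition}
In the \emph{observation model}, agent $i$ sees $x_t[i']$ and
$I_{t:t+k-1}[i']$ for all $i'\in\mathcal N^\kappa[i]$ before choosing
$u_t[i]$. It sends no messages.
\end{definition}

\begin{definition}
In the \emph{message model}, agent $i$ sees $x_t[i]$ and
$I_{t:t+k-1}[i]$. The agents then exchange arbitrary messages with their
neighbors for $\kappa$ synchronous rounds before choosing $u_t$.
\end{definition}

The observation model is that of \cite{Xu2023}, where input costs at
distance $\kappa+1$ are also visible. We do not need those costs, and they
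do not affect our lower bounds. Collecting the current states in
$\mathcal N^\kappa[i]$ over the edges of $\mathcal G$ takes $\kappa$
rounds. The message model lets the same rounds carry other content.

\textbf{Exact and uncertain forecasts.} The tuples above are exact. In the
uncertain case, the tuples shown at time $t$ contain forecasts
$\hat w_{s|t}$ and $\hat h_{s|t}$ in place of $w_s$ and $h_s$. As in
\cite{Xu2023}, the matrices and the observed states remain exact.

\section{Background}
\subsection{Truncated Predictive Control}
At each time, PC minimizes the cost of the next $k$ steps from the current
state and applies the first input. In DTPC, agent $i$ does so after
setting to zero the states, disturbances and rows of $(A,B)$ outside
$\mathcal N^\kappa[i]$. It keeps only its own component of the first
input, and it starts afresh at the next step.

\subsection{Prior Results}
Theorem~1 of \cite{Xu2023} assumes a time-invariant controllable plant,
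uniform stabilizability of the truncated plants, subexponential growth of
$\mathcal G$, and twice differentiable costs satisfying
Assumption~\ref{as:cost} below. For uncertain forecasts, Theorem~2 there
imposes smallness conditions on the errors and bounds the regret by the
order of
\begin{equation}\label{eq:old}
\sqrt{T\Phi+T^2(\delta_{\mathcal S}^{2\kappa}+\delta_{\mathcal T}^{2k})}
+\Phi,\qquad \Phi=\sum_m\delta_{\mathcal T}^m\Phi_m.
\end{equation}
Here $\Phi_m$ is the total squared error of the $m$-step parameter
forecasts, and $\delta=\max(\delta_{\mathcal S},\delta_{\mathcal T})$.

For networked online optimization without dynamics, Lin et al.\
\cite{LinGan2022} prove exponential upper and lower bounds, with different
rates. Zhou and Matias \cite{Zhou2026} obtain per-node bounds uniform in
$N$ for quadratic costs without forecasts, under subexponential growth.
They also distinguish the radius reached in one step from the radius
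reached eventually. Predictive system level synthesis (see
\cite{PredSLS}) treats quadratic costs with a prediction of the whole
disturbance sequence given in advance.

\section{Algorithm Design}
We run $n$ stages of an iterative method on the \emph{offline} problem,
and track the resulting plan with local feedback. Each stage couples only
nearby nodes and times, so the plan can be computed as forecasts arrive.

Unrolling an offline method along the forecast window is an idea of Li, Qu
and Li \cite{LiQuLi}. It was carried over to centralized control in
\cite{LiChenLi} and to noisy forecasts in \cite{LiLi}. Dual iterations are
standard in distributed PC \cite{Giselsson2013}. Our iteration adds a
local implicit step to Polyak's heavy-ball method \cite{Polyak1964}, and
extrapolates its output as the triple momentum method does
\cite{VanScoy2018}. Methods that need $O(\sqrt Q\log(1/\epsilon))$ matrix
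products are known \cite{Salim2021}. Matching our lower bounds requires
the exact exponent, and uncertain forecasts require a contraction that
survives changes of the cost between stages.

\subsection{Exact Forecast}
With the constants of Assumptions~\ref{as:sys} and~\ref{as:cost}, put
\begin{equation}\label{eq:const}
\begin{gathered}
Q=\frac{L\Lambda^2}{\mu\sigma^2},\qquad
\rho=\frac{\sqrt Q-1}{\sqrt Q+1},\\
k_0=\Big\lceil\frac{\Lambda}{2\sigma}\log\frac{3\Lambda}{\sigma^2}
\Big\rceil,\qquad \kappa_0=2k_0 .
\end{gathered}
\end{equation}
Let $\alpha=(1+\rho)^2/\Lambda^2$, $\chi=L/(L-\mu)$ and
$\beta=1+\rho-2\rho\chi$. If $L=\mu$, take $\chi=0$.

\textbf{One stage.} A stage has data $(\hat h,\hat b)$, where $\hat h$
satisfies Assumption~\ref{as:cost}. Put
$v(\zeta)=\nabla\hat h(\zeta)-\mu\zeta$. Given a triple
$S=(\lambda,\lambda^-,y^-)$, the stage solves
\begin{equation}\label{eq:zeta}
(1+\rho)\mu\zeta+\beta v(\zeta)=J^\top(\lambda+\rho\lambda^-)
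-2\rho\chi y^-
\end{equation}
for $\zeta$, and computes
\begin{align}
y&=\rho y^-+(1-\rho)v(\zeta),\label{eq:y}\\
\lambda^+&=\lambda+\rho^2(\lambda-\lambda^-)
+\alpha\big(\mu\hat b-J(J^\top\lambda-y)\big).\label{eq:lam}
\end{align}
It returns the new triple $\mathcal TS=(\lambda^+,\lambda,y)$ and the
output $\Pi S=(\lambda^+-\rho^2\lambda^-)/(1-\rho^2)$.

The map $v$ is the gradient of a convex $(L-\mu)$-smooth function. For
$L>\mu$ we have $(1+\rho)\mu+\beta(L-\mu)=(1-\rho)L$. For $L=\mu$ we have
$v=0$, and we consider only triples with $y^-=0$. In both cases the left
side of \eqref{eq:zeta} is the gradient of a separable
$(1-\rho)\mu$-strongly convex function. So \eqref{eq:zeta} has a unique
solution, which is found separately for each node and time.

\textbf{The plan.} Start from $S=0$ and run stages $j=n,n-1,\dots,1$ with
data $(h^j,b^j)$. Let $\pi$ be the output of stage $1$, with $\pi=0$ if
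$n=0$. The plan $\bar z=(\bar x,\bar u)$ solves
\begin{equation}\label{eq:plan}
\nabla h^0(\bar z)=J^\top\pi .
\end{equation}
With exact forecasts, $h^j=h$ and $b^j=b$ for all $j$, except for the
skipped tasks defined below.

\textbf{The feedback.} Since
$(\Lambda-\sigma)/(\Lambda+\sigma)\le e^{-2\sigma/\Lambda}$, the standard
Chebyshev bound gives a polynomial $p$ of degree $k_0-1$ such that, for
$a\in[\sigma^2,\Lambda^2]$,
\begin{equation}\label{eq:cheb}
|1-ap(a)|\le2\Big(\frac{\Lambda-\sigma}{\Lambda+\sigma}\Big)^{k_0}
\le\frac{2\sigma^2}{3\Lambda}.
\end{equation}
We use $p$ as a local approximate inverse, as in \cite{Demko1984}. Define
$-K_tx$ to be the $u_t$-block of $J_t^\top p(J_tJ_t^\top)(x,0,\dots,0)$.
The applied input is
\begin{equation}\label{eq:input}
u_t=\bar u_t-K_t(x_t-\bar x_t).
\end{equation}

\textbf{The schedule.} \emph{Task} $(j,s)$ is the computation of time
block $s$ of $y$ and $\lambda^+$ in stage $j$. It takes its costs and
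disturbances from the forecast issued at a time $\tau(j,s)$. In the
observation model we set
\begin{gather*}
\nu=1,\qquad \tau(j,s)=\max(s-j,0),\\
n=\min\{k-1,\lfloor(\kappa-\kappa_0)/2\rfloor\}.
\end{gather*}
In the message model we set
\begin{gather*}
\nu=\kappa/(\kappa+1),\qquad n=\lfloor\nu(k-1)\rfloor,\\
R(j,s)=\kappa-\kappa_0-j+\max\{\kappa(s-j),\,s-j\}.
\end{gather*}
Number the rounds of time $t$ as $\kappa t,\dots,\kappa t+\kappa-1$. Every
agent performs its part of task $(j,s)$ just before round $R(j,s)$, that
is, at time $\tau(j,s)=\lfloor R(j,s)/\kappa\rfloor$. If $R(j,s)<0$ the
task is \emph{skipped}, and we define $b^j_s=0$ and $h^j_s=h_s$.

\begin{algorithm}
\caption{Distributed Pipelined PC ($DPPC$)}
\begin{algorithmic}
\For{$t=0,\dots,T-1$ and each agent $i$}
\If{in the observation model}
\State Store the new observations from $\mathcal N^\kappa[i]$.
\State Compute the entries of the $n$ stages and of \eqref{eq:plan} on
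which $u_t[i]$ depends.
\Else
\State Perform the tasks with $\tau(j,s)=t$ on schedule.
\State Obtain $\bar z_t[i]$ from \eqref{eq:plan}.
\State Evaluate $K_t(x_t-\bar x_t)$ in the last $\kappa_0$ rounds.
\EndIf
\State Apply the input $u_t[i]$ given by \eqref{eq:input}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Extending to Uncertain Forecast}
The algorithm $uDPPC$ has the same schedule. A task that is not skipped
uses $h^j_s=\hat h_{s|\tau(j,s)}$. It uses
$b^j_s=\hat w_{s-1|\tau(j,s)}$ if $s\ge1$, and $b^j_0=x_0$. In
\eqref{eq:plan} we take $h^0_t=\hat h_{t|t}$ for $t<T$. The block
$\bar z_T$ is never used, and we set $h^0_T=h_T$.

\section{Main Results}
\subsection{Exact Forecast}
We need one assumption on the plant and one on the costs.

\begin{assumption}\label{as:sys}
There are $0<\sigma<\Lambda$ with
$\sigma^2I\preceq J_tJ_t^\top\preceq\Lambda^2I$ for $0\le t\le T$.
\end{assumption}

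This is boundedness together with uniform stabilizability of the whole
plant. If $\norm{A_t},\norm{B_t}\le a$, one can take $\Lambda=1+2a$. The
lower bound says that $J_t$ has a right inverse of norm at most
$1/\sigma$. Any bounded, uniformly exponentially stabilizing feedback
provides one, even if it is centralized. So does a $d$-step dead-beat law,
and hence Assumption~1 of \cite{Xu2023} implies ours. The diagonal blocks
of $J_tJ_t^\top$ show that $\sigma\le1$, $\norm{A_t}\le\Lambda$ and
$1+\norm{B_t}^2\le\Lambda^2$.

\begin{assumption}\label{as:cost}
Every $f_t[i]$ and $c_t[i]$ is $\mu$-strongly convex and $L$-smooth, and
attains its minimum value $0$ at the origin.
\end{assumption}

Let $\gamma=\sqrt{1-\sigma^2/2}$ and $\xi=(1+\max(\rho,\gamma))/2<1$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sys} and~\ref{as:cost} hold, with exact forecasts,
$k\ge k_0$, $\kappa\ge\kappa_0$ and $\norm{w_t}\le D$ for all $t$. In both
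models, $DPPC$ satisfies
\begin{equation}\label{eq:iss}
\norm{x_t}\le C(\xi^t\norm{x_0}+D).
\end{equation}
In the observation model,
\begin{equation}\label{eq:regO}
\Reg\le C(\rho^{2k}+\rho^\kappa)\,\cost(OPT).
\end{equation}
In the message model,
\begin{equation}\label{eq:regM}
\Reg\le C\rho^{\frac{2k\kappa}{\kappa+1}}\cost(OPT)
+C\rho^\kappa(\norm{x_0}+D)^2.
\end{equation}
\end{theorem}

The minimum-norm solution of $Jz=b$ shows that
$\cost(OPT)\le\frac{L}{2\sigma^2}(\norm{x_0}^2+TD^2)$, which gives the
bounds quoted in the introduction.

To compare rates, take $\Lambda=L_H$ and $\sigma^2=\mu_J$, the bounds used
in Lemma~2 of \cite{Xu2023}. The constant $\mu_H$ there satisfies
$1/\mu_H\ge\max(1/\mu,L/\mu_J)$, so $(L_H/\mu_H)^2\ge Q$. It follows that
\[
\delta^2\ge\frac{L_H^2-\mu_H^2}{L_H^2+\mu_H^2}\ge\frac{Q-1}{Q+1}\ge\rho .
\]
Thus \eqref{eq:regO} replaces $\delta^k+\delta^\kappa$ by at most
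$\delta^{4k}+\delta^{2\kappa}$. The next theorem shows that the new rates
cannot be improved as functions of $Q$.

\begin{theorem}\label{thm:lower}
Let $\rho\in(0,1)$, $k,\kappa\ge1$, $T\ge2k$ and $c=(1-\rho)^2\rho^4/8$.
Consider instances with exact forecasts, $x_0=0$ and $\norm{w_t}\le1$ that
satisfy Assumptions~\ref{as:sys} and~\ref{as:cost} with $\mu=L=1$ and with
$(\sigma,\Lambda)$ equal to $(1-\rho,1+\rho)$ or
$(1,\frac{1+\rho}{1-\rho})$. Both pairs give this $\rho$ in
\eqref{eq:const}. For every controller, possibly randomized, there is such
an instance on which
\[
\mathbb E\,\Reg\ge
\begin{cases}
c(\rho^{2k}+\rho^\kappa)T&\text{(observation model)},\\
c(\rho^{\frac{2k\kappa}{\kappa+1}}T+\rho^\kappa)&\text{(message model)}.
\end{cases}
\]
\end{theorem}

The factor $\kappa/(\kappa+1)$ has a simple origin. An input reaches a
node at distance $\ell$ after about $\ell$ steps, and that node's forecast
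needs $\ell/\kappa$ steps to travel back. The forecast arrives in time
only if $\ell+\ell/\kappa\le k$.

The hard plants depend on $k$ and $\kappa$, and the one that forces
$\rho^\kappa T$ is time-varying. For the plants of \cite{Xu2023}, the
observation model permits more.

\begin{theorem}\label{thm:silent}
In the setting of Theorem~\ref{thm:main}, suppose that the plant is
time-invariant, that $[B\ AB\ \cdots\ A^{d-1}B]$ has full row rank, and
that $\kappa':=\kappa-2d-2\ge\kappa_0$. For every $\varepsilon>0$ there is
a controller in the observation model with
$\norm{x_t}\le C(\xi^t\norm{x_0}+D)+\varepsilon$ and
\[
\Reg\le C\Big(\rho^{\frac{2k\kappa'}{\kappa'+1}}\cost(OPT)
+\rho^{\kappa'}(\norm{x_0}+D)^2+\varepsilon^2\Big).
\]
\end{theorem}

So, under the assumptions and observations of \cite{Xu2023}, a radius that
depends only on $d,\sigma,\Lambda$ and a horizon $k=O(\log T)$ give
bounded regret. Some condition relating $\kappa$ to $d$ is necessary; see
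Appendix~\ref{app:lower}. The controller encodes messages in small
perturbations of its inputs, a device that goes back to
\cite{Bismut1973,Sandell1974}. It needs very precise measurements, so the
theorem describes what the information model allows and is not a practical
design.

\subsection{Uncertain Forecast Case}
\begin{assumption}\label{as:unc}
The forecast costs $\hat h_{s|t}$ are sums of node costs that satisfy
Assumption~\ref{as:cost}. Also $\norm{w_s}\le D$ and
$\norm{\hat w_{s|t}}\le D$.
\end{assumption}

We measure the error of the $m$-step forecasts by
\begin{multline*}
E_m=\sum_s\norm{\hat w_{s|s-m}-w_s}^2\\
+\sum_s\norm{\nabla\hat h_{s|s-m}(z_s^*)-\nabla h_s(z_s^*)}^2,
\end{multline*}
where each sum runs over the forecasts that are issued.

\begin{theorem}\label{thm:uncertain}
Let Assumptions~\ref{as:sys}--\ref{as:unc} hold, with $k\ge k_0$ and
$\kappa\ge\kappa_0$. Then $uDPPC$ satisfies \eqref{eq:iss}. It satisfies
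\eqref{eq:regO} or \eqref{eq:regM}, according to the model, with the
additional term
\begin{equation}\label{eq:fore}
C\Big(\sum_{m=0}^{k-1}\rho^{\nu m}\sqrt{E_m}\Big)^2 .
\end{equation}
Here $\nu=1$ in the observation model and $\nu=\kappa/(\kappa+1)$ in the
message model.
\end{theorem}

Under the parametric Assumption~4 of \cite{Xu2023}, we have
$E_m\le C(1+\norm{x_0}+D)^2\Phi_m$ (Appendix~\ref{app:unc}). Then
\eqref{eq:fore} is $O(\sum_m\rho^{\nu m}\Phi_m)$ by Cauchy--Schwarz, and
the term $\sqrt{T\Phi}$ of \eqref{eq:old} is absent. For example, suppose
that the $m$-step parameter error at time $t$ is $O(a^m/\sqrt{t+1})$ with
$a\rho^\nu<1$. Forecast errors then cost $O(\log T)$, where \eqref{eq:old}
gives at best $O(\sqrt{T\log T})$.

\section{Proof}
We prove Theorem~\ref{thm:main} here in three steps. The supporting lemmas
and Theorems~\ref{thm:lower}--\ref{thm:uncertain} are proved in the
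appendix.

\textbf{Step 1}: Show that the agents can compute the plan, and that it is
close to $z^*$. We estimate the whole trajectory in one norm, so sizes of
neighborhoods never appear.

\textbf{Step 2}: Bound the plan at each time, and combine this with the
stability of the feedback to obtain ISS.

\textbf{Step 3}: Bound the regret by the squared error of the plan.

\subsection{Proof of Step 1}
The sparsity of $J$ has the following consequence. Block $s$ of
$\mathcal TS$ and of $\Pi S$ depends only on blocks $s-1,s,s+1$ of $S$, on
$\hat b_s$, and on the costs and matrices with indices $s-1$ and $s$.
Since $\bar z_t$ uses only $\pi_t$ and $\pi_{t+1}$, it needs the result of
stage $j$ only in the blocks
\begin{equation}\label{eq:window}
t-j+1\le s\le t+j .
\end{equation}

\begin{lemma}\label{lem:impl}
If $k\ge k_0$ and $\kappa\ge\kappa_0$, then $DPPC$ and $uDPPC$ can be run
in either model. Every task that is not skipped satisfies
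\begin{equation}\label{eq:lead}
s-\lceil j/\nu\rceil\le\tau(j,s)\le\max(s-1,0).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:contr}
There is a seminorm $|\cdot|$ on triples, independent of
$(\hat h,\hat b)$, such that $|S|\le C\norm S$ and every stage satisfies
\[
|\mathcal TS-\mathcal TS'|\le\rho|S-S'|,\quad
\norm{\Pi S-\Pi S'}\le C|S-S'|.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:step1}. They lead to the main
estimate of this step.

\begin{theorem}\label{thm:plan}
Let Assumption~\ref{as:sys} hold, and let $h,h^0,\dots,h^n$ satisfy
Assumption~\ref{as:cost}. Put $b^0=b$ and
\[
e_j=\norm{\nabla h^j(z^*)-\nabla h(z^*)}+\norm{b^j-b}.
\]
Then, for every $n\ge0$,
\begin{equation}\label{eq:planerr}
\norm{\bar z-z^*}\le C\rho^n\norm{z^*}+C\sum_{j=0}^n\rho^je_j .
\end{equation}
\end{theorem}

\begin{proof}
Optimality gives a multiplier $\lambda^*$ with
$\nabla h(z^*)=J^\top\lambda^*$. Put $y^*=\nabla h(z^*)-\mu z^*$ and
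$S^*=(\lambda^*,\lambda^*,y^*)$. Since
$\sigma\norm{\lambda^*}\le L\norm{z^*}$, we have
$\norm{S^*}\le C\norm{z^*}$.

Apply stage $j$ to $S^*$. The right side of \eqref{eq:zeta} is
$(1+\rho)\mu z^*+\beta y^*$, and $\norm{v(z^*)-y^*}\le e_j$. Strong
convexity gives $\norm{\zeta-z^*}\le Ce_j$, and hence
$\norm{v(\zeta)-y^*}\le Ce_j$. Because $J(J^\top\lambda^*-y^*)=\mu b$,
equations \eqref{eq:y} and \eqref{eq:lam} yield
\[
\norm{\mathcal TS^*-S^*}+\norm{\Pi S^*-\lambda^*}\le Ce_j .
\]
Let $S^j$ be the triple after stage $j$, with $S^{n+1}=0$. For $n\ge1$,
Lemma~\ref{lem:contr} gives
\begin{align*}
|S^j-S^*|&\le\rho|S^{j+1}-S^*|+Ce_j,\\
\norm{\pi-\lambda^*}&\le C|S^2-S^*|+Ce_1 .
\end{align*}
Unrolling bounds $\norm{\pi-\lambda^*}$ by the right side of
\eqref{eq:planerr}. For $n=0$ the same bound is immediate. Finally,
\eqref{eq:plan} gives
$\mu\norm{\bar z-z^*}\le\Lambda\norm{\pi-\lambda^*}+e_0$.
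\end{proof}

\subsection{Proof of Step 2 (ISS)}
The following lemma is proved in Appendix~\ref{app:step2}.

\begin{lemma}\label{lem:fb}
Let $F_t=A_t-B_tK_t$. Then $\norm{K_t}\le1/\sigma$, and
$\norm{F_{t-1}\cdots F_s}\le\gamma^{t-s}/\sigma$ for $s\le t$.
\end{lemma}

We also need a bound on the plan that does not depend on the accuracy of
the data.

\begin{lemma}\label{lem:point}
Suppose that all $h^j$ satisfy Assumption~\ref{as:cost}, that
$\norm{b^j_0}\le\norm{x_0}$, and that $\norm{b^j_s}\le D$ for $s\ge1$.
Then $\norm{\bar z_t}\le C(\rho^t\norm{x_0}+D)$, for every $n$.
\end{lemma}

\begin{proof}
Let $\pi^{(j)}$ be the output obtained when $b^n,\dots,b^{j+1}$ are
replaced by zero. A stage with $\hat b=0$ fixes the zero triple, so
$\pi^{(0)}=0$, while $\pi^{(n)}=\pi$. The runs that define $\pi^{(j)}$ and
$\pi^{(j-1)}$ both enter stage $j$ with the zero triple. They differ only
in that one uses $b^j$ there and the other uses $0$.

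By \eqref{eq:window}, blocks $t$ and $t+1$ of $\pi^{(j)}$ do not change if
we set $b^j$ to zero outside that window. The window has at most $2j$
blocks, and it contains block $0$ only if $j>t$. Apply
Lemma~\ref{lem:contr} to the remaining stages. For $s\in\{t,t+1\}$ with
$s\le T$, we obtain
\[
\norm{\pi^{(j)}_s-\pi^{(j-1)}_s}\le
C\rho^j\big(\sqrt{2j}\,D+\mathbf 1_{j>t}\norm{x_0}\big).
\]
Sum over $j$ and use $\mu\norm{\bar z_t}\le\norm{(J^\top\pi)_t}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:iss}]
By \eqref{eq:input}, $x_{t+1}=F_tx_t+B_t(\bar u_t+K_t\bar x_t)+w_t$.
Lemmas~\ref{lem:fb} and~\ref{lem:point} give
\[
\norm{x_t}\le C\gamma^t\norm{x_0}
+C\sum_{s<t}\gamma^{t-1-s}(\rho^s\norm{x_0}+D).
\]
This implies \eqref{eq:iss}, because $\max(\rho,\gamma)<\xi$.
\end{proof}

\subsection{Proof of Step 3 (Regret)}
Put $r_t=\bar u_t-u_t^*+K_t(\bar x_t-x_t^*)$. The closed loop satisfies
$x_0=x_0^*$ and
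\begin{align*}
u_t-u_t^*&=-K_t(x_t-x_t^*)+r_t,\\
x_{t+1}-x_{t+1}^*&=F_t(x_t-x_t^*)+B_tr_t .
\end{align*}
Lemma~\ref{lem:fb} and Young's convolution inequality give
\begin{equation}\label{eq:track}
\norm{z-z^*}\le C\norm r\le C\norm{\bar z-z^*}.
\end{equation}
Every trajectory $z$ of the plant satisfies
$\ip{\nabla h(z^*)}{z-z^*}=\ip{\lambda^*}{J(z-z^*)}=0$. By smoothness,
\begin{equation}\label{eq:quad}
\Reg\le\tfrac L2\norm{z-z^*}^2 .
\end{equation}

\begin{proof}[Proof of \eqref{eq:regO} and \eqref{eq:regM}]
We combine \eqref{eq:planerr}, \eqref{eq:track} and \eqref{eq:quad} with
$\norm{z^*}^2\le2\,\cost(OPT)/\mu$. In the observation model all $e_j$
vanish and $\rho^{2n}\le C(\rho^{2k}+\rho^\kappa)$. This proves
\eqref{eq:regO}.

In the message model, $\rho^{2n}\le C\rho^{2\nu k}$. Only skipped tasks
contribute to $e_j$, and a skipped task has $2j>\kappa-\kappa_0+s$.
Therefore
\begin{align}
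\sum_j\rho^je_j&\le\sum_s\norm{b_s}
\sum_{j>(\kappa-\kappa_0+s)/2}\rho^j\nonumber\\
&\le C\rho^{\kappa/2}(\norm{x_0}+D).\label{eq:start}
\end{align}
This proves \eqref{eq:regM}.
\end{proof}

\section{Conclusion}
For stabilizable linear networks with smooth strongly convex costs, and
for $k$ and $\kappa$ above fixed thresholds, we determined the worst-case
regret with exact forecasts up to constants in two information models.
Observation alone costs $\rho^\kappa$ per step in the worst case. With
messages this cost is paid once, and the horizon shrinks by the factor
$\kappa/(\kappa+1)$. A controllable time-invariant plant can itself carry
the messages if it is observed exactly. We leave open how much of that
last gain survives measurement noise, and what the best rate is for each
separate pair of ratios $L/\mu$ and $\Lambda/\sigma$.

\appendix
\subsection{Proofs of the lemmas in Step 1}\label{app:step1}

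\begin{proof}[Proof of Lemma~\ref{lem:impl}]
Multiplying by $J$ takes one round, in which neighbors send their entries.
Multiplying by $J^\top$ also takes one round: node $i$ sends
$A_{s-1}[i,i']^\top\lambda_s[i]$ and $B_{s-1}[i,i']^\top\lambda_s[i]$ to
each neighbor $i'$. The same holds for $J_t$. Thus applying $K_t$ takes
$2k_0-1=\kappa_0-1$ rounds, and it uses only matrices with indices from
$t$ to $t+k_0-1$.

\emph{Observation model.} Each stage increases the radius of dependence by
two hops, \eqref{eq:plan} by one, and the feedback by $\kappa_0-1$. So
$u_t[i]$ depends only on data within $2n+\kappa_0\le\kappa$ hops of $i$.
By \eqref{eq:window}, the data needed from stage $j$ have indices
$s\le t+j\le t+k-1$. They were issued at the times $\tau(j,s)\le t$.
Inequality \eqref{eq:lead} is immediate.

\emph{Message model.} In round $R(j,s)$, each agent sends its entries of
block $s$ of $J^\top\lambda-y$, together with the two products above for
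its new entry $\lambda^+_s[i]$. Task $(j,s)$ uses only results of task
$(j,s-1)$ and of tasks $(j',s)$ and $(j',s+1)$ with $j'\in\{j+1,j+2\}$, at
the same or adjacent nodes. The function $R$ is strictly increasing in $s$
and strictly decreasing in $j$, and $R(j+1,s+1)=R(j,s)-1$. Hence all these
results were sent in earlier rounds. In particular, skipped tasks depend
only on skipped tasks. Their results are zero by induction, so they need
no computation.

For $s\ge1$ we have $R(j,s)\le R(1,s)=\kappa s-\kappa_0-1$. Also
$R(j,0)<R(1,1)<\kappa$. This gives the upper bound in \eqref{eq:lead}. The
lower bound follows from $R(j,s)\ge\kappa(s-j)-j$ and
$j+\lceil j/\kappa\rceil=\lceil j/\nu\rceil$. Since
$\lceil j/\nu\rceil\le k-1$, the tuples with indices $s-1$ and $s$ lie in
the forecast window when the task is performed. The initial state is used
only at time $0$.

Finally, the last message needed for $\bar z_t$ is sent in round
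$R(1,t+1)=\kappa(t+1)-\kappa_0-1$. The next $\kappa_0$ rounds belong to
time $t$, and they suffice to apply $K_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
We pair a quadratic storage function with a sector inequality for the
gradient, in the manner of \cite{Lessard2016}. Put
$M=\Lambda^2I-JJ^\top\succeq0$ and
\[
g(\lambda,y)=M\lambda+Jy,\qquad
U(\lambda,y)=\norm\lambda_M^2+\chi\norm y^2 .
\]
If $L>\mu$, then
\[
M+\frac{JJ^\top}{\chi}=\Lambda^2I-\frac\mu LJJ^\top
\preceq\Lambda^2\Big(1-\frac1Q\Big)I=\frac{4\rho}\alpha I .
\]
Write $g$ as the matrix $[M^{1/2}\ \ \chi^{-1/2}J]$ applied to
$(M^{1/2}\lambda,\chi^{1/2}y)$. This gives
\begin{equation}\label{eq:cs}
\norm{g(\lambda,y)}^2\le(4\rho/\alpha)\,U(\lambda,y).
\end{equation}
If $L=\mu$, then $y=0$ and $\norm M\le\Lambda^2-\sigma^2=4\rho/\alpha$, so
\eqref{eq:cs} holds as well.

For $S=(\lambda,\lambda^-,y^-)$, write $q=\lambda+\rho\lambda^-$,
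$g^-=g(\lambda^-,y^-)$ and $U^-=U(\lambda^-,y^-)$. Define
\[
V(S)=U^-+\frac{\ip{q}{q-\alpha g^-}}{\rho\alpha}.
\]
Completing the square and using \eqref{eq:cs}, we get
\begin{equation}\label{eq:pos}
V(S)\ge\frac{\norm{2q-\alpha g^-}^2}{4\rho\alpha}.
\end{equation}
So $V$ is a positive semidefinite quadratic form, and $|S|=\sqrt{V(S)}$ is
a seminorm with $|S|\le C\norm S$.

Now apply one stage to two triples. From here on, each of
$\lambda^+,\lambda,\lambda^-,y,y^-,\zeta,v$ denotes the difference of its
two values. Let $V$ and $V^+$ be the values of the form on the difference
before and after the stage. Put $q^+=\lambda^++\rho\lambda$,
$g=g(\lambda,y)$ and $U=U(\lambda,y)$. Equation \eqref{eq:lam} becomes
$q^++\rho q=\alpha g$. Hence
\begin{align*}
V^+&=U+(\rho/\alpha)\norm q^2-\ip qg,\\
\rho^2V&=\rho^2U^-+(\rho/\alpha)\norm q^2-\rho\ip q{g^-}.
\end{align*}
In the difference the terms with $M$ cancel, because
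$\ip q{M(\lambda-\rho\lambda^-)}
=\norm\lambda_M^2-\rho^2\norm{\lambda^-}_M^2$. What remains is
\[
V^+-\rho^2V=-\ip{y-\rho y^-}{J^\top q-\chi(y+\rho y^-)}.
\]
This is zero if $L=\mu$. Otherwise, substituting \eqref{eq:zeta} and
\eqref{eq:y} shows that it equals
\[
-(1-\rho^2)\mu\Big(\ip v\zeta-\frac{\norm v^2}{L-\mu}\Big).
\]
The bracket is nonnegative, by cocoercivity of the gradient of a convex
$(L-\mu)$-smooth function. Thus $V^+\le\rho^2V$.

Lastly, $\lambda^+-\rho^2\lambda^-=q^+-\rho q=2q^+-\alpha g$. By
\eqref{eq:pos}, its squared norm is at most $4\rho\alpha V^+$. This proves
the bound on $\Pi$.
\end{proof}

\subsection{Proof of the feedback lemma in Step 2}\label{app:step2}

\begin{proof}[Proof of Lemma~\ref{lem:fb}]
Let $e=(x,0,\dots,0)$, and define $P_t$ by
$\norm x_{P_t}^2=\min\{\norm z^2:J_tz=e\}$. Then
$I\preceq P_t\preceq\sigma^{-2}I$. The minimizer is
$J_t^\top(J_tJ_t^\top)^{-1}e$; let $u^\circ$ be its first input. For
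$u=-K_tx$, inequality \eqref{eq:cheb} gives
\[
\norm{u-u^\circ}\le\max_{\sigma^2\le a\le\Lambda^2}
\frac{|1-ap(a)|}{\sqrt a}\norm x\le\frac{2\sigma}{3\Lambda}\norm x .
\]
Put $G=I+B_t^\top P_{t+1}B_t$, so that $G\preceq(\Lambda/\sigma)^2I$.
Dynamic programming and completion of the square give
\[
\norm x^2+\norm u^2+\norm{F_tx}_{P_{t+1}}^2
=\norm x_{P_t}^2+\norm{u-u^\circ}_G^2 .
\]
The last term is at most $\frac49\norm x^2$. Therefore
\[
\norm{K_tx}^2+\norm{F_tx}_{P_{t+1}}^2
\le\norm x_{P_t}^2-\tfrac12\norm x^2\le\gamma^2\norm x_{P_t}^2,
\]
and both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
All node variables are scalar, $h(z)=\frac12\norm z^2$, and
$\epsilon_0,\epsilon_1,\dots$ are independent uniform signs. It suffices
to bound the regret averaged over the signs. The controller may know
everything else in advance, and we fix its random seed.

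\textbf{A transport line.} On the path $0,\dots,\ell$, let
$x_{t+1}[0]=\rho u_t[0]$ and $x_{t+1}[i]=\rho x_t[i-1]+w_t[i]$ for
$i\ge1$. The only disturbance is $w_t[\ell]=\epsilon_t$. The other inputs
have no effect on the state, so we may take them to be zero. Here
$J_tz=x-\rho Zz$, where $Z$ shifts coordinates and $\norm Z\le1$. So
$\norm{J_t^\top\lambda}$ lies between $(1-\rho)\norm\lambda$ and
$(1+\rho)\norm\lambda$, as required. The cost equals
\[
\frac T2+\sum_{t<T}\frac{a_t}2u_t[0]^2
+\rho^{\ell+1}\sum_{t<T-\ell}u_t[0]\,\epsilon_{t+\ell},
\]
where $1\le a_t\le1/(1-\rho^2)$. Suppose that each $u_t[0]$ is independent
of $\epsilon_{t+\ell}$. Then the expected cost is at least $T/2$.
Minimizing offline, term by term, gives for $T\ge2\ell$
\begin{equation}\label{eq:line}
\mathbb E\,\Reg\ge\tfrac14(1-\rho^2)\rho^{2\ell+2}\,T .
\end{equation}

In the observation model take $\ell=k$. The sign $\epsilon_{t+k}$ has not
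been forecast at time $t$, so \eqref{eq:line} gives $2c\rho^{2k}T$.

In the message model take $\ell=\lfloor\nu k\rfloor+1\le k$, where
$\nu=\kappa/(\kappa+1)$. The sign $\epsilon_{t+\ell}$ is shown only to
node $\ell$, and not before time $t+\ell-k+1$. At most
$\kappa(k-\ell)<\ell$ rounds follow before $u_t[0]$ is chosen. The plant
cannot carry the sign either: the disturbance has not yet acted, and only
node $0$ influences the state. So \eqref{eq:line} gives
$2c\rho^{2\nu k}T$.

One may also take $\ell=\kappa+1$ in the observation model, so that node
$0$ never sees a sign. This time-invariant plant has controllability index
$\kappa+2$, and it forces regret linear in $T$ for every $k$. This
justifies the remark after Theorem~\ref{thm:silent}.

\textbf{Paths that are active in turn.} Let $\ell$ be the odd number in
$\{\kappa+1,\kappa+2\}$. Take $k$ disjoint copies of the path
$0,\dots,\ell$, and let $A_t=0$. At time $t$ only copy $t\bmod k$ is
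active. On that copy, $w_t[\ell]=\epsilon_t$, and $B_t$ equals the matrix
$H$ given by $\omega=\sqrt\rho/(1-\rho)$ times the adjacency matrix. All
other entries of $w_t$ and $B_t$ vanish. The matrix $J_tJ_t^\top$ is block
diagonal, with spectrum in $[1,1+4\omega^2]$, and
$1+4\omega^2=(\frac{1+\rho}{1-\rho})^2$.

The cost splits into the terms
$\frac12\norm{u_t}^2+\frac12\norm{B_tu_t+w_t}^2$. Hence
$\Reg\ge\frac12\sum_t\norm{u_t-u_t^*}^2$, and on the active copy
\[
u_t^*=-H(I+H^2)^{-1}w_t=\mathrm{Im}\,(I+\mathrm iH)^{-1}w_t .
\]
The $(0,\ell)$ entry of $(I+\mathrm iH)^{-1}$ is
$(-\mathrm i\omega)^\ell/\Delta_{\ell+1}$, where $\Delta_0=\Delta_1=1$ and
$\Delta_m=\Delta_{m-1}+\omega^2\Delta_{m-2}$. Induction gives
$\Delta_m\le(1-\rho)^{-m}$. Since $\ell$ is odd, we get
$u_t^*[0]=a\epsilon_t$ for a constant $a$ with
$|a|\ge(1-\rho)\rho^{\ell/2}$. If $u_t[0]$ on the active copy is
independent of $\epsilon_t$, then time $t$ contributes expected regret at
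least $a^2/2\ge2c\rho^\kappa$.

In the message model this independence holds at $t=0$, because
$\ell>\kappa$. In the observation model it holds for every $t$. Indeed,
node $0$ does not see the forecasts of node $\ell$. The states of its copy
up to time $t$ are determined by inputs and disturbances up to time $t-k$,
and at those times $\epsilon_t$ had not been forecast. So this plant gives
$2c\rho^\kappa$ in the message model and $2c\rho^\kappa T$ in the
observation model.

In each model, the larger of the two bounds is at least their average.
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:silent}}
We simulate the message version of $DPPC$ with $\kappa'$ rounds per step.
In that algorithm, the memory of a node is the finite list of real vectors
it has computed or received, and the length of this list is known in
advance. Its new memory and its input at time $t$ are determined by the
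old memories, current states and current forecasts within $\kappa'$ hops.

\textbf{Speakers.} Call node $a$ \emph{actuated} if $B[\cdot,a]\ne0$. By
\eqref{eq:plan} and the definition of $K_t$, the simulated algorithm gives
every other node the input $0$, and we do the same. The rank condition
implies that each node $i$ has $(A^mB)[i,a]\ne0$ for some $a$ and some
$m<d$. So there is an actuated node within distance $d$ of $i$. Let the
nearest one, with ties broken by index, be the \emph{speaker} of $i$.

\textbf{Encoding.} Fix $\eta>0$. Suppose that at time $t$ each speaker $a$
knows the rounded memories of all nodes within distance $d+\kappa'$. This
is true at $t=0$, when the memories are empty. The speaker computes its
own input and the new memories of the nodes it speaks for, and rounds
every entry to $\eta\mathbb Z$. Call the resulting list its \emph{word}.
It then applies a codeword assigned to this word, in place of the rounded
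input.

The codewords are chosen in advance, independently for every speaker, time
and word. Each is uniform in the cube of half-width $\eta$ around the
rounded input contained in the word.

\textbf{Decoding.} For a speaker $a'$, choose $i$ with $B[i,a']\ne0$. The
vector $(Bu_t)[i]$ is a linear function of the codewords used at time $t$.
Consider two assignments of words to speakers that differ at $a'$. They
give the same value of $(Bu_t)[i]$ with probability zero, since the two
codewords of $a'$ have densities and are independent of each other and of
the rest. There are countably many such pairs. So we can fix a codebook
for which $(Bu_t)[i]$ always determines the word of $a'$.

At time $t+1$, speaker $a$ needs the words of speakers within distance
$2d+\kappa'$. The corresponding nodes $i$ and their neighbors lie within
distance $2d+\kappa'+2=\kappa$ of $a$. Hence $a$ can identify these
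speakers, compute
\[
(Bu_t)[i]=x_{t+1}[i]-(Ax_t)[i]-w_t[i],
\]
and decode their words. This maintains the induction.

\textbf{Error.} The resulting closed loop is that of the simulated
algorithm, with each memory and input entry perturbed by at most $2\eta$
per step. Each step is a composition of bounded linear maps, Lipschitz
gradients and inverses of strongly monotone maps. Its Lipschitz constant
is therefore bounded in terms of $\sigma,\Lambda,\mu,L,k,\kappa,T$ and the
dimensions, whatever the costs and disturbances. For small enough $\eta$,
depending only on these quantities and on $\varepsilon$, the whole
trajectory is within $\varepsilon$ of the unperturbed one.

The state bound now follows from \eqref{eq:iss}. The regret bound follows
from \eqref{eq:quad}, the triangle inequality, and the bound on
$\norm{z-z^*}$ proved in Step~3, with $\kappa'$ in place of $\kappa$. \qed

\subsection{Proof for Uncertain Forecast Case}\label{app:unc}
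\textbf{ISS.} Under Assumption~\ref{as:unc}, the data of $uDPPC$ satisfy
the hypotheses of Lemma~\ref{lem:point}. The gains $K_t$ do not depend on
the costs or disturbances. So the proof of \eqref{eq:iss} applies without
change.

\textbf{Regret.} Theorem~\ref{thm:plan} and inequalities \eqref{eq:track}
and \eqref{eq:quad} also apply, so only the $e_j$ need a new bound.
Skipped tasks contribute at most \eqref{eq:start} to $\sum_j\rho^je_j$. By
\eqref{eq:lead}, every other block of the data of stage $j$ is exact or is
a forecast made at most $\lceil j/\nu\rceil\le k-1$ steps ahead. This is
also true for $j=0$. Different blocks correspond to different summands of
the $E_m$. These blocks therefore contribute at most
$2\sum_{m\le\lceil j/\nu\rceil}\sqrt{E_m}$ to $e_j$. Since
$m\le\lceil j/\nu\rceil$ implies $j>\nu(m-1)$,
\[
\sum_{j=0}^n\rho^j\sum_{m\le\lceil j/\nu\rceil}\sqrt{E_m}
\le\frac1{\rho(1-\rho)}\sum_{m=0}^{k-1}\rho^{\nu m}\sqrt{E_m}.
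\]
Substituting in \eqref{eq:planerr} and squaring proves
Theorem~\ref{thm:uncertain}. \qed

\textbf{Parametric forecasts.} Assumption~4 of \cite{Xu2023} makes the
disturbances and the cost Hessians $L$-Lipschitz in a parameter $\theta$.
All gradients vanish at the origin, so
\[
\norm{\nabla\hat h_{s|t}(z_s^*)-\nabla h_s(z_s^*)}
\le L\norm{\theta_{s|t}-\theta_s^*}\,\norm{z_s^*}.
\]
Letting $n\to\infty$ with exact data in Theorem~\ref{thm:plan} and
Lemma~\ref{lem:point} gives $\norm{z_s^*}\le C(\norm{x_0}+D)$. Hence
$E_m\le C(1+\norm{x_0}+D)^2\Phi_m$.

\end{document}
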